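# Complexity of the entropic path in optimal assignment and optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal scalings of the Hadamard powers of a matrix form a curve, the entropic path, which ends at a solution of the optimal assignment problem. We determine when this curve can be followed in polynomially many steps. For the assignment problem, the number of steps and the total curvature are bounded by polynomials in the dimension alone, and a Newton iteration which deletes small entries finds the support of the optimal permutations in a strongly polynomial number of iterations. For optimal transport with integer margins of total mass $M$, the bounds acquire a factor $\log M$. This factor is necessary: on some instances with $N$ rows and columns, both quantities are $2^{\Omega(N)}$. For the three-index assignment problem, exponentially many steps are needed even with unit margins and entries in $\{0,1/2,1\}$. Hence, unlike the central path, the entropic path of a linear program cannot always be followed in polynomial time.

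*Keywords:* optimal assignment; optimal transport; entropy maximization; matrix diagonal scaling; central path; total curvature; Newton method.

## 1. Introduction

The optimal assignment problem has been solvable in polynomial time since Kuhn (1955). For large dense instances, and for optimal transport, it is now common to add an entropy to the objective and to solve the resulting problem by diagonal scaling (Kosowsky & Yuille, 1994; Cuturi, 2013). Given a non-negative matrix $A=(a_{ij})$ and a deformation parameter $p$, one computes the matrix
$$X(p)=D_rA^{(p)}D_c$$
with prescribed row and column sums, where $A^{(p)}=(a_{ij}^p)$ and $D_r,D_c$ are diagonal. We call $p\mapsto X(p)$ the *entropic path*.

This path converges exponentially fast to the optimal solution of maximal entropy (Cominetti & San Martín, 1994; see Weed, 2018, for explicit constants). Sharify, Gaubert & Grigori (2011) proposed to solve the assignment problem by following it, and to use it to delete useless entries. Their path-following iteration was proved to converge when $p$ grows logarithmically. Faster schedules were analysed by Schmitzer (2019), Chizat (2024) and Lipinski & Buze (2026). Chen et al. (2022) obtained a weakly polynomial scaling algorithm.

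Sharify, Gaubert & Grigori also made two geometric observations. In an example, the functions $\log x_{ij}(p)$ look piecewise affine. Moreover, the entropic path resembles the central path of interior point methods, although it converges much faster and the entropy is not a self-concordant barrier. This raises the question of how many pieces there are, and whether the entropic path is easier to follow than the central path.

Much is known about the latter. It can always be followed in a number of steps polynomial in the bit size of the data. For transport problems, a polynomial in the dimension suffices (Vavasis & Ye, 1996). For general linear programs with huge coefficients, the number of steps and the total curvature can be exponential in the dimension (Allamigeon et al., 2018), and the obstruction to strong polynomiality extends to all self-concordant barriers (Allamigeon, Gaubert & Vandame, 2022). These results do not apply to the entropy.

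In this paper, we answer the question for the entropic path. We count the steps of any curve which stays within a fixed factor of the path, entry by entry. The results are as follows.

| Problem | Number of steps | Total curvature |
|---|---|---|
| $n\times n$ assignment, arbitrary entries | $O(n^5\log n)$ | $O(n^8\log n)$ |
| Transport of size $N$, integer margins of mass $M$ | $N^{O(1)}\log M$ | $N^{O(1)}\log M$ |
| Transport of size $N$, worst margins | $2^{\Omega(N)}$ | $2^{\Omega(N)}$ |
| $n\times n\times n$ assignment, entries in $\{0,1/2,1\}$ | $2^{\Omega(n)}$ | not studied |

To our knowledge, neither a polynomial upper bound nor an exponential lower bound was known for the curvature of the entropic path. The last two lines separate it exponentially from the central path.

In Section 2, we prove the upper bounds. The main fact is that $\log X(p)$ is the sum of a linear function of $p$ and of a remainder whose total variation is bounded independently of $A$.

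In Section 3, we give a predictor–corrector method which deletes small entries as it goes. For the assignment problem, its number of iterations is bounded by a polynomial in $n$.

In Section 4, we prove the lower bounds. We show that one heavy entry forces the entropic path to trace a parametric minimum cost flow, and we apply this to the networks of Zadeh (1973), in the form given by Disser & Skutella (2015). Gärtner, Jaggi & Maria (2012) embedded a hard parametric linear program in a regularization path in the different setting of support vector machines.

## 2. Entropy maximization and the entropic path

This section fixes the notation and proves the upper bounds (Theorem 2.5). They hold for arbitrary integer margins.

### 2.1 Background results

Let $A$ be a non-negative matrix, possibly rectangular. We prescribe positive integer row sums $\mu_i$ and column sums $\nu_j$, with common total $M$. The assignment problem is the square case with $\mu_i=\nu_j=1$.

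We regard the pattern $E=\{(i,j):a_{ij}>0\}$ as a bipartite graph on the set $V$ of rows and columns. We put
$$N=|V|,\qquad m=|E|,\qquad B=N\log(3mM),\qquad c_e=-\log a_e .$$
Note that $B\ge N\ge2$. Matrices supported by $E$ are identified with vectors of $\mathbb R^E$. The product $\circ$, powers, $\exp$ and $\log$ act entrywise.

A non-negative vector with the prescribed sums is *feasible*. It is *optimal* if it minimizes $\langle c,x\rangle$. We assume that $E$ has *total support*, meaning that some feasible vector is positive on all of $E$. The matrix $X(p)$, also written $x(p)$, is the feasible minimizer of
$$p\,\langle c,x\rangle+\sum_{e\in E}x_e\log x_e . \tag{2.1}$$

**Theorem 2.1** (Csiszár, 1975; Borwein, Lewis & Nussbaum, 1994). *For every $p\ge0$, the minimizer of (2.1) is unique and positive on $E$. It is the only feasible matrix of the form $D_rA^{(p)}D_c$ with positive diagonal matrices $D_r,D_c$.*

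Here $A^{(0)}$ is the indicator of $E$. By the implicit function theorem, $X(p)$ is analytic in $p$.

We use two measures of the complexity of the path. The first is a variant of the straight line complexity of Allamigeon et al. (2022).

**Definition 2.2.** An *$R$-approximation* of the path is a continuous curve $\tau\in[0,\infty)\mapsto(p(\tau),y(\tau))$ such that $p(0)=0$, $p(\tau)\to\infty$, and
$$\|\log y(\tau)-\log x(p(\tau))\|_\infty\le R\qquad\text{for all }\tau .$$
A *step* is an interval on which every entry of $y$ is monotone. We denote by $\operatorname{steps}_R$ the least number of steps into which an $R$-approximation can be divided.

A straight segment is a step, whether it is drawn in the variables $y$, in $(p,\log D_r,\log D_c)$, or in $p^{-1}(1,\log D_r,\log D_c)$.

The second measure is the *total curvature*, that is, the Euclidean length of the curve described by the unit tangent vector. It is zero for a constant path. It is at least the sum of the turning angles of any inscribed polygon (Milnor, 1950).

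A *tension* is a vector of the form $t_{ij}=w_i-w_j$ with $w\in\mathbb R^V$. A *circulation* is a vector with zero row and column sums. These two subspaces of $\mathbb R^E$ are orthogonal complements. Theorem 2.1 says that
$$z(p):=-\log x(p)$$
differs from $pc$ by a tension.

For $S\subset V$, let $\partial^+S$ be the set of edges having only their row in $S$, and $\partial^-S$ the set of edges having only their column in $S$. We call $S$ a *cut* if $\partial S=\partial^+S\cup\partial^-S$ is non-empty. For $g\in\mathbb R^E$ and $F\subset E$, we write $g(F)=\sum_{e\in F}g_e$ and
$$g[S]=g(\partial^+S)-g(\partial^-S).$$
If $g$ is a circulation, then $g[S]=0$. If $x$ is feasible, then $x[S]$ equals the integer $b(S)=\sum_{i\in S}\mu_i-\sum_{j\in S}\nu_j$.

**Lemma 2.3.** *Let $t\neq0$ be a tension and $d=\|t\|_\infty/N$. There is a cut $S$ such that $t\ge d$ on $\partial^+S$ and $t\le-d$ on $\partial^-S$.*

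*Proof.* Write $t_{ij}=w_i-w_j$ and take an edge where $|t|$ is maximal. Between the values of $w$ at its two ends, there is an open interval of length at least $d$ containing no value of $w$. Let $S$ be the set of vertices lying above this interval. ∎

Given a positive vector $x$, every $g\in\mathbb R^E$ has a unique decomposition $g=P_xg+Q_xg$ in which $P_xg$ is a tension and $x\circ Q_xg$ is a circulation. Computing it amounts to solving one Laplacian system. Such projections are known to be bounded uniformly in $x$ (Stewart, 1989). We need the following explicit form.

**Lemma 2.4.** *We have $\|P_xg\|_\infty\le N\|g\|_\infty$ and $\|x\circ Q_xg\|_\infty\le2\|x\circ g\|_1$.*

*Proof.* Let $t=P_xg$, which we may assume to be non-zero. The cut of Lemma 2.3 satisfies
$$\frac{\|t\|_\infty}{N}\,x(\partial S)\le(x\circ t)[S]=(x\circ g)[S]. \tag{2.2}$$
The right-hand side is at most $\|g\|_\infty\,x(\partial S)$, which gives the first bound.

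If $t_e\ne0$, take an upper level set $S$ of the potential of $t$ which separates the ends of $e$. All the terms of $(x\circ t)[S]$ are non-negative, so $x_e|t_e|\le(x\circ g)[S]\le\|x\circ g\|_1$. The second bound follows, since $Q_xg=g-t$. ∎

### 2.2 Speed of convergence

The main result of this section is the following.

**Theorem 2.5.** *For every matrix $A$ with total support and every $R>0$,*
$$\operatorname{steps}_R\le1+\frac{3N^2mB}{R},$$
*and the total curvature of the entropic path is at most $24N^2m^{5/2}B$.*

Taking $N=2n$, $m\le n^2$ and $M=n$ gives the next statement.

**Corollary 2.6.** *The entropic path of an $n\times n$ assignment problem satisfies $\operatorname{steps}_R\le 1+O(R^{-1}n^5\log n)$ and has total curvature $O(n^8\log n)$, whatever the entries of $A$.*

The proof occupies the rest of this section. We first show that $z(p)$ stays close to a half-line. This is a variant of a stability estimate of Schmitzer (2019).

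**Proposition 2.7.** *The limit $s=\lim_{p\to\infty}z(p)/p$ exists and has the following properties.*

1. *We have $s\ge0$, and $s-c$ is a tension.*
2. *Let $S$ be a cut. If $b(S)>0$, then $\min_{\partial^+S}s=0$. If $b(S)<0$, then $\min_{\partial^-S}s=0$. If $b(S)=0$, then both sets are non-empty and the two minima are equal.*
3. *We have $\|z(p)-ps\|_\infty\le B$ for all $p\ge0$.*

*Proof.* For a cut $S$, let $z^\pm(p)$ be the minimum of $z(p)$ over $\partial^\pm S$. Since $x[S]=b(S)$ is an integer and $0<x_e\le M$, we have
$$\begin{aligned}
-\log M\le z^+(p)\le\log m&\quad\text{if }b(S)>0,\\
-\log M\le z^-(p)\le\log m&\quad\text{if }b(S)<0,\\
|z^+(p)-z^-(p)|\le\log m&\quad\text{if }b(S)=0.
\end{aligned}\tag{2.3}$$
In each case, the sets over which the minima are taken are non-empty.

Let $0\le p<q$ and $\theta=p/q$. The vector $t=z(p)-\theta z(q)$ is a tension. If $t\ne0$, take $S$ and $d$ from Lemma 2.3. Whenever the corresponding sets are non-empty,
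$$d\le z^+(p)-\theta z^+(q),\qquad d\le\theta z^-(q)-z^-(p).$$
We use the first inequality if $b(S)>0$, the second if $b(S)<0$, and their sum if $b(S)=0$. In every case (2.3) gives $d\le\log(mM)$. Thus
$$\|z(p)-(p/q)z(q)\|_\infty\le B .$$
Dividing by $p$ shows that $z(p)/p$ satisfies the Cauchy criterion. Letting $q\to\infty$ gives (3). Properties (1) and (2) follow by passing to the limit in $z\ge-\log M$, in the fact that $z(p)/p-c$ is a tension, and in (2.3). ∎

Put $E_0=\{e:s_e=0\}$. By (3), every accumulation point of $x(p)$ at infinity has support exactly $E_0$. On the feasible set, $\langle s,\cdot\rangle$ and $\langle c,\cdot\rangle$ differ by a constant. So the optimal solutions are precisely the feasible vectors supported by $E_0$. In particular,
$$x_e(p)<e^{-B}\quad\Longrightarrow\quad\text{the entry $e$ vanishes in every optimal solution.}\tag{2.4}$$

We identify an oriented cycle $C$ with the circulation equal to $+1$ on the edges traversed from row to column, and to $-1$ on its other edges.

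**Lemma 2.8.** *Every edge $e$ with $s_e>0$ lies on a cycle $C$ such that $C_e=1$, all edges of $C$ have $s_f\le s_e$, and $s_f=0$ whenever $C_f=-1$.*

*Proof.* Let $e=(i,j)$. Starting from column $j$, allow moves from a column to a row along edges with $s_f=0$, and from a row to a column along edges with $s_f\le s_e$. Let $S$ be the set of vertices reached.

Suppose that row $i$ is not in $S$. Then $e\in\partial^-S$, $s>0$ on $\partial^-S$, and $s>s_e$ on $\partial^+S$. This contradicts each of the three cases of Proposition 2.7(2). So a simple path leads from $j$ to $i$, and $e$ closes it. ∎

Let $\sigma=\dot z$. The vector $\sigma-s$ is a tension, and $\dot x=-x\circ\sigma$ is a circulation. Hence
$$\sigma=Q_xs=Q_xc,\qquad \dot x=-x\circ Q_xs. \tag{2.5}$$

**Remark 2.9.** Sharify, Gaubert & Grigori asked for a formula for the speed of convergence. Suppose $s\neq0$, and let $s_*$ be its least positive entry. Lemma 2.4 gives $\|\dot x\|_\infty\le2e^B\sum_es_ee^{-ps_e}$. Therefore, for all $p\ge0$,
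$$e^{-B-s_*p}\le\|x(p)-x(\infty)\|_\infty\le2m\,e^{B-s_*p}.$$
By Lemma 2.8, $s_*$ is the minimum of $\langle c,C\rangle/|C\setminus E_0|$ over the cycles which are non-negative outside $E_0$ and not contained in $E_0$. The role of the limiting dual slacks $s$ goes back to Cominetti & San Martín (1994). For the assignment problem, $e^{-s}$ is the max-balanced Hungarian scaling of Hook et al. (2019).

### 2.3 Number of affine pieces

Write $r(p)=z(p)-ps$ and $\eta(p)=\|\dot r(p)\|_\infty=\|\sigma(p)-s\|_\infty$.

**Proposition 2.10.** *We have $\int_0^\infty\eta(p)\,dp\le3N^2mB$.*

*Proof.* Fix a minimum spanning forest $T$ for the weights $s$. By (2.5), $\eta=\|P_xs\|_\infty$. When $\eta>0$, inequality (2.2) provides a cut $S$ with
$$\eta\,x(\partial S)\le N\,(x\circ s)[S].$$
The minimum of $s$ over $\partial S$ is attained at some edge $f\in T$. Proposition 2.7(2) shows that $s_f\,b(S)=0$. Hence
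$$(x\circ s)[S]=(x\circ s)[S]-s_f\,x[S]\le\sum_{e\in\partial S}x_e(s_e-s_f).$$
Moreover, $x_e/x(\partial S)\le\min(1,x_e/x_f)$, and $x_e/x_f\le e^{2B-p(s_e-s_f)}$. It follows that, for every $p$,
$$\eta(p)\le N\sum_{f\in T}\ \sum_{e:\,s_e>s_f}(s_e-s_f)\min\bigl(1,e^{2B-p(s_e-s_f)}\bigr).$$
There are at most $Nm$ terms. The integral of each over $[0,\infty)$ equals $2B+1\le3B$, whatever the size of $s_e-s_f$. ∎

*Proof of the first part of Theorem 2.5.* Divide $[0,\infty)$ into at most $1+3N^2mB/R$ intervals, on each of which the integral of $\eta$ is at most $R$. On a bounded interval, replace $r$ by its affine interpolant. On the last interval, replace it by its initial value. This gives a continuous function $\tilde r$ with $\|\tilde r-r\|_\infty\le R$. The curve $y(p)=\exp(-ps-\tilde r(p))$ is an $R$-approximation, and $\log y$ is affine on each interval. ∎

Every point of this approximation is itself a diagonal scaling of $A^{(p)}$, because $\tilde r(p)$ is a tension.

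### 2.4 Total curvature

The tangent direction can turn while all the moving entries are extremely small. A bound on the curvature therefore requires a comparison of the entries of the velocity with one another.

*Proof of the second part of Theorem 2.5.* If $s=0$, the path is constant. Assume $s\ne0$, and put
$$h=x\circ\sigma=-\dot x,\qquad\omega_e=s_ee^{-ps_e},\qquad K=Ne^{2B}.$$

*A lower bound on the speed.* Let $s_e>0$, and let $C$ be the cycle of Lemma 2.8. Then $\langle\sigma,C\rangle=\langle s,C\rangle\ge s_e$. So some edge $e'$ of $C$ has $|\sigma_{e'}|\ge s_e/N$. It also has $x_{e'}\ge e^{-B-ps_e}$. Thus
$$\|h\|_2\ge e^{-B}\omega_e/N\qquad\text{for all }e. \tag{2.6}$$

*The turning rate.* We have $\dot h=-x\circ(\sigma^2-\dot\sigma)$, where $\dot\sigma$ is a tension and $\dot h$ is a circulation. Hence $\dot h=-x\circ Q_x(\sigma^2)$. The speed $\kappa$ of the unit tangent vector is $\min_\lambda\|\dot h+\lambda h\|_2/\|h\|_2$. By (2.5) and Lemma 2.4, for every real $\lambda$,
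$$\kappa\le2\sqrt m\sum_e\frac{x_e\,|\sigma_e^2-\lambda s_e|}{\|h\|_2}. \tag{2.7}$$

For $s_e,s_f>0$, define
$$\psi_{ef}=|s_e-s_f|\min\Bigl(1,K\frac{\omega_e}{\omega_f},K\frac{\omega_f}{\omega_e}\Bigr),$$
and put $\psi_{ef}=0$ otherwise. The function $\log(\omega_e/\omega_f)$ is affine in $p$, with slope $s_f-s_e$. Therefore
$$\int_0^\infty\psi_{ef}\,dp\le\int_{\mathbb R}\min(1,Ke^{-|\xi|})\,d\xi=2(1+\log K)\le6B. \tag{2.8}$$

Fix $p$. Let $\alpha_e=x_es_e/\|h\|_2$, and let $f$ be an edge where $\alpha$ is maximal. If $s_e>0$, then $\alpha_e\le K\omega_e/\omega_f$ by (2.6). The inequality $\alpha_e\le\alpha_f$ also gives $\omega_e\le K\omega_f$. Hence, for all $e$,
$$|s_e-s_f|\min(1,\alpha_e)\le\psi_{ef}. \tag{2.9}$$
We claim that, for a suitable $\lambda$, the term of index $e$ in the sum (2.7) is at most $2\psi_{ef}+3\eta$.

Suppose first that $\alpha_f\le2$, and take $\lambda=s_f$. We have
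$$\sigma_e^2-\lambda s_e=s_e(s_e-s_f)+(\sigma_e-s_e)(\sigma_e+s_e).$$
So the term is at most $\alpha_e|s_e-s_f|+\eta(1+\alpha_e)$. The claim follows from $\alpha_e\le2$ and (2.9).

Suppose now that $\alpha_f>2$. Then $x_fs_f>2\|h\|_2\ge2x_f|\sigma_f|$, which forces $s_f<2\eta$. Take $\lambda=0$. The term equals $\beta_e|\sigma_e|$, where $\beta_e=|h_e|/\|h\|_2\le1$. If $s_e\le\eta$, it is at most $2\eta$. Otherwise $|\sigma_e|\le2s_e$, so $\beta_e\le2\min(1,\alpha_e)$. Since also $|\sigma_e|\le|s_e-s_f|+3\eta$, the claim follows from (2.9).

We have shown that $\kappa\le2\sqrt m\,(3m\eta+2\sum_{e,f}\psi_{ef})$ for every $p$. By Proposition 2.10 and (2.8),
$$\int_0^\infty\kappa\,dp\le2\sqrt m\,(9N^2m^2B+12m^2B)\le24N^2m^{5/2}B.\qquad∎$$

## 3. Deformed Newton iteration

The approximation built in Section 2.3 uses the vector $s$, which already encodes the solution. In this section we give an iteration which needs no such information. It combines Newton's method with the deletion of small entries proposed by Sharify, Gaubert & Grigori. The principle that progress is measured by variables proved to vanish is due to Tardos (1985).

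### 3.1 Definition of the iteration

We assume that $A$ is positive. For the assignment problem this is no restriction, since a zero entry can be given the cost $2n\|c\|_\infty+1$. We set
$$\epsilon=\frac1{8N},\qquad\Gamma=1+\log(32N^2m).$$
The constants $N,m,B$ refer to the original matrix. Vectors, tensions and projections refer to the current pattern $F$.

**Algorithm 1.** Start from $F=E$, $p=0$ and $y_{ij}=\mu_i\nu_j/M$. Repeat the following.

1. *Tangent.* Compute $\sigma=Q_yc$. If $\sigma=0$, return $F$ and $y$.
2. *Predictor.* Let $\Delta=\epsilon/(N\|\sigma\|_\infty)$. Set $p\leftarrow p+\Delta$ and $y\leftarrow y\circ e^{-\Delta\sigma}$.
3. *Corrector.* Find the tension $t$ for which $y\circ(1+t)$ has the prescribed row and column sums. Set $y\leftarrow y\circ e^t$.
4. *Deletion.* Take the least $T\in\{B,B+\Gamma,\dots,B+m\Gamma\}$ such that no number $-\log y_e$ lies in $(T,T+\Gamma]$. Remove from $F$ the entries with $-\log y_e>T+\Gamma$.

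The number $T$ exists by the pigeonhole principle. One iteration requires two Laplacian solves and polynomially many arithmetic operations, comparisons, exponentials and logarithms. We count these as exact operations on real numbers.

### 3.2 Convergence to optimal assignment

**Theorem 3.1.** *Algorithm 1 stops after $O(mN^3(B+m\Gamma))$ iterations. The returned set $F$ is the union of the supports of the optimal solutions, and $\|\log y-\log x(\infty)\|_\infty\le\epsilon$ on $F$.*

*In particular, for the assignment problem, it finds exactly the entries belonging to optimal permutations in $O(n^7\log n)$ iterations, whatever the entries of $A$.*

We write $x^F(p)$ for the entropic path of the restriction of $A$ to $F$. Deleting entries could destroy total support, or change the remaining small entries by large factors. The next lemma shows that the gap in step 4 prevents both.

**Lemma 3.2.** *Let $F$ have total support, and let $x=x^F(p)$ and $F'\subset F$. Suppose that $x\ge\xi$ on $F'$ and $x(F\setminus F')\le\rho\xi$, where $0<\xi\le1$ and $\rho\le1/2$. Then $F'$ has total support, and $\|\log x^{F'}(p)-\log x\|_\infty\le2N\rho$ on $F'$.*

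*Proof.* Write $x=x'+x''$, with $x'$ supported by $F'$ and $x''$ by $F\setminus F'$. For every set $S$, we have $|x''[S]|\le\rho\xi$. If $S$ is a connected component of $(V,F')$, then $x''[S]=b(S)$ is an integer, so it is zero.

Hence some vector $g$ supported by a spanning forest of $F'$ has the same row and column sums as $x''$. Each of its entries has the form $\pm x''[S]$, where $S$ is one side of that edge in its tree. So $x'+g$ is feasible and positive on $F'$.

Now $t=\log x^{F'}(p)-\log x'$ is a tension on $F'$. If it is non-zero, take $S$ and $d$ from Lemma 2.3. Then
$$(1-e^{-d})\,\xi\le x^{F'}(p)[S]-x'[S]=x''[S]\le\rho\xi .$$
Thus $d\le2\rho$. ∎

*Proof of Theorem 3.1.* We show that the following hold at the start of every iteration.

- (a) The pattern $F$ has total support and contains the support of every optimal solution.
- (b) The vector $\log y-\log x^F(p)$ is a tension of sup-norm at most $\epsilon$.
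- (c) We have $-\log y_e\le B+m\Gamma$ on $F$.

They hold initially, since $y=x(0)\ge1/M$.

*Predictor.* The vector $\sigma$ of step 1 differs from $c$ by a tension. By (2.5), the derivative of $-\log x^F(q)$ is therefore $\sigma-P_{x^F(q)}\sigma$. By Lemma 2.4, the predictor increases the error in (b) by at most $\Delta N\|\sigma\|_\infty=\epsilon$. The error is still a tension.

*Corrector.* Write $x^F(p)=y\circ e^w$, where $w$ is a tension and $\|w\|_\infty\le2\epsilon$. The equation defining $t$ says that $y\circ(e^w-1-t)$ is a circulation. So $t=P_y(e^w-1)$, and
$$\|t-w\|_\infty=\|P_y(e^w-1-w)\|_\infty\le N(2\epsilon)^2=\epsilon/2 .$$

*Deletion.* Let $x=x^F(p)$. A deleted entry has $x_e<e^{-T-\Gamma+1/2}<e^{-B}$. By (2.4), applied to the pattern $F$, it vanishes in every optimal solution. A kept entry has $x_e\ge\xi:=e^{-T-1/2}$, and the deleted mass is at most $me^{1-\Gamma}\xi=\xi/(32N^2)$. By Lemma 3.2, total support is preserved and the error grows by at most $1/(16N)=\epsilon/2$. This restores (a) and (b). Property (c) follows from the choice of $T$.

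*Number of iterations.* Let $s^F$ be the vector of Proposition 2.7 for the pattern $F$. By (b), (c) and Proposition 2.7(3), every iteration starts with
$$p\,\|s^F\|_\infty\le H:=2B+m\Gamma+1 .$$
On the other hand, $\sigma=Q_ys^F$, so $\|\sigma\|_\infty\le2N\|s^F\|_\infty$. The predictor thus increases $p\|s^F\|_\infty$ by at least $1/(16N^3)$. At most $1+16N^3H$ iterations start with a given pattern, and at most $m$ patterns occur.

*Output.* When $\sigma=0$, the cost is a tension on $F$, so all feasible vectors supported by $F$ have the same cost. By (a), they are exactly the optimal solutions, and $F$ is the union of their supports. The vector $x^F(p)$ is then the optimal solution of maximal entropy, which is $x(\infty)$. ∎

## 4. Exponential lower bounds

In this section we show that both restrictions in Corollary 2.6, to small margins and to two indices, are essential.

**Theorem 4.1.** *For every $k\ge2$ and $R>0$, there is a transport problem with total support, $N=6k+4$, $m=8k+4$ and $\log M=O(k(k+R)2^k)$, for which*
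$$\operatorname{steps}_R\ge2^k-1$$
*and the total curvature of the entropic path is at least $(2^k-2)/\sqrt m$.*

Thus no bound of the form $N^{O(1)}(\log M)^{1-\theta}$ with $\theta>0$ can replace the bounds of Theorem 2.5.

For a non-negative $n\times n\times n$ array $A$, the fractional three-index assignment problem requires each of the $3n$ two-dimensional slices to have sum one. Its entropic path is again defined by (2.1). Under total support, it consists of the scalings $x_{ijl}=d_id'_jd''_l\,a_{ijl}^p$ computed by the three-marginal Sinkhorn iteration. Definition 2.2 applies unchanged.

**Theorem 4.2.** *For every $k\ge2$ and $R>0$, there is an $n\times n\times n$ array with total support, entries in $\{0,1/2,1\}$ and $n=O(k+R)$, whose entropic path satisfies $\operatorname{steps}_R\ge2^k-1$.*

In both cases we make a single entry oscillate. Throughout this section, $\varepsilon=e^{-2R}/6$.

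**Lemma 4.3.** *Suppose that an entry $x_0$, a number $\delta>0$ and parameters $p_1>\dots>p_J>0$ satisfy*
$$|x_0(p_j)/\delta-(j\bmod2)|\le\varepsilon\qquad(1\le j\le J).$$
*Then $\operatorname{steps}_R\ge J-1$.*

*Proof.* In an $R$-approximation, let $\tau_j$ be the first time at which $p(\tau)=p_j$. Then $\tau_J<\dots<\tau_1$. The entry $y_0(\tau_j)$ is at most $\frac16\delta e^{-R}$ for even $j$, and at least $\frac56\delta e^{-R}$ for odd $j$.

So each interval $[\tau_{j+1},\tau_j]$ contains a part of a step on which $y_0$ moves strictly in the direction of its net change. These directions alternate. The corresponding $J-1$ steps are therefore distinct. ∎

### 4.1 A family of networks

We use the counting gadget of Disser & Skutella (2015), with its costs doubled. The network $\mathcal N_k$ has nodes $u_0,\dots,u_k$ and $v_0,\dots,v_k$. Its innermost arc $(u_0,v_0)$ has capacity $1$ and cost $0$. For each level $i=1,\dots,k$, there are four arcs of capacity $2^{i-1}$:

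- the arcs $(u_i,u_{i-1})$ and $(v_{i-1},v_i)$, of cost $0$;
- the arcs $(u_i,v_{i-1})$ and $(u_{i-1},v_i)$, of cost $2^i-1$.

We denote the capacities by $q_e$. For a flow $f$ from $u_k$ to $v_k$, we write $|f|$ for its value, $\gamma(f)$ for its cost, and $f_0$ for the flow on the innermost arc. The next lemma is known, and we include its short proof.

**Lemma 4.4.** *For $j=1,\dots,2^k$, the function $\gamma(f)-(2j-1)|f|$ has a unique minimizer $f^j$ among the flows of $\mathcal N_k$. Moreover, $f^j_0=j\bmod2$ and $\|f^{j+1}-f^j\|_\infty\le1$.*

*Proof.* We show by induction that the cheapest flow of value $\zeta\in[0,2^i]$ in $\mathcal N_i$ is unique, and that its cost $\Phi_i(\zeta)$ is the piecewise affine interpolation of $j(j-1)$ at the integers. This is clear for $i=0$.

Consider a flow of value $\zeta$ in $\mathcal N_i$. Let $w$ be the value of its restriction to $\mathcal N_{i-1}$, and let $a,a'$ be the flows on the two costly arcs of level $i$. The two free arcs of this level carry $w+a$ and $w+a'$, and $\zeta=w+a+a'$. Hence $w\le\min(\zeta,2^i-\zeta)$, and the cost is at least
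$$(2^i-1)(\zeta-w)+\Phi_{i-1}(w).$$
The slopes of $\Phi_{i-1}$ are at most $2^i-2$, so this expression is strictly decreasing in $w$. The value $w=\min(\zeta,2^i-\zeta)$ is attained only with $a=a'=\max(0,\zeta-2^{i-1})$. This proves uniqueness. The formula for $\Phi_i$ follows from the identity
$$(2^i-1)(2j-2^i)+(2^i-j)(2^i-j-1)=j(j-1).$$

The map $\zeta\mapsto w$ preserves the parity of integers, and all arc flows are $1$-Lipschitz functions of $\zeta$. Finally, at an integer $\zeta$ we have $\Phi_k(\zeta)-(2j-1)\zeta=(\zeta-j)^2-j^2$, so the unique optimal value is $\zeta=j$. ∎

### 4.2 Optimal transport

Add to $\mathcal N_k$ a return arc $*=(v_k,u_k)$ of cost $0$ and of large capacity $q_*=U$. It carries the flow $|f|$. We convert the resulting circulation problem into a transport problem in the standard way.

There is a row for each arc $e$, with sum $q_e$. There is a column for each node, whose sum is the total capacity of the arcs leaving that node. Row $e$ has two entries in the pattern. The entry in the column of the head of $e$ stands for $f_e$ and has the cost of $e$. The entry in the column of the tail stands for $q_e-f_e$ and has cost $0$.

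The column equations express flow conservation. There are $4k+2$ rows and $2k+2$ columns. Every arc lies on a directed cycle, so the pattern has total support. The objective (2.1) becomes
$$p\,\gamma(f)+\sum_e\bigl(f_e\log f_e+(q_e-f_e)\log(q_e-f_e)\bigr). \tag{4.1}$$

The heavy entry $U-|f|$ contributes about $-|f|\log U$, up to a constant. So the entropy rewards each unit of flow by $(\log U)/p$, in units of cost. As $p$ grows, this reward sweeps through the values $2j-1$ of Lemma 4.4.

*Proof of Theorem 4.1.* Let $U$ be the least integer such that
$$\log U\ge2^{k+1}(2k+2)\log\frac{(4k+2)2^k}{\varepsilon}.$$
Then $U\ge2^{k+1}$, and $\log M$ has the stated size. Put $p_j=(\log U)/(2j-1)$ for $1\le j\le2^k$, and let $f$ minimize (4.1) for $p=p_j$. We claim that
$$\|f-f^j\|_\infty\le\varepsilon. \tag{4.2}$$

Assume $f\ne f^j$. Decompose $f-f^j$ into at most $4k+2$ weighted simple cycles of the network, each agreeing in sign with $f-f^j$ on all its arcs. Let $C$ be the signed incidence vector of a cycle of largest weight $w$. Then $\|f-f^j\|_\infty\le(4k+2)w$.

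The flow $f^j+wC$ is feasible. By the uniqueness in Lemma 4.4, the integer $\gamma(C)-(2j-1)C_*$ is positive. Multiplying it by $p_j$ gives
$$p_j\gamma(C)-C_*\log U\ge p_j . \tag{4.3}$$
The minimizer $f$ lies strictly between the bounds. So the derivative of (4.1) along $C$ vanishes:
$$p_j\gamma(C)+\sum_eC_e\log\frac{f_e}{q_e-f_e}=0. \tag{4.4}$$

Let $w'=\min(w,1/2)$. If $C_e=1$, then $f_e\ge w$. If $C_e=-1$, then $q_e-f_e\ge w$. Hence an arc $e\ne*$ of the cycle contributes at least $\log(w'/2^k)$ to the sum in (4.4). Since $f_*\le2^k$ and $U/2\le U-f_*\le U$, the return arc, if it is on the cycle, contributes at least $\log(w'/2^k)-C_*\log U$.

The cycle has at most $2k+2$ arcs. So (4.3) and (4.4) give
$$p_j+(2k+2)\log(w'/2^k)\le0 .$$
As $p_j\ge2^{-k-1}\log U$, the choice of $U$ yields $w'\le\varepsilon/(4k+2)$. Thus $w=w'$, and (4.2) follows.

Lemma 4.3, applied to the entry $f_0$ with $\delta=1$, now gives the bound on the number of steps.

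For the curvature, consider the chords $x(p_{j+1})-x(p_j)$. By (4.2) and Lemma 4.4, all their entries have modulus at most $4/3$. The entry $f_0$ has modulus at least $2/3$, and its sign alternates with $j$. After normalization, this entry has modulus at least $1/(2\sqrt m)$. So two consecutive chords make an angle of at least $1/\sqrt m$. The inscribed polygon has $2^k-2$ such angles. ∎

**Remark 4.5.** The zero entries of $A$ are not essential. Replace them by $a>0$, and let $a\to0$ with $p>0$ fixed. The mass on the new entries tends to zero, and every accumulation point of the minimizers minimizes (4.1). The proof uses only the finitely many points $x(p_j)$. Applying (4.2) with $\varepsilon/2$ therefore gives positive matrices with the same lower bounds, $m$ being now the total number of entries.

### 4.3 The three-index assignment problem

With three indices, linear equations can amplify a variable. A chain of doublings will play the role of the heavy entry. We need a version of the preceding argument which allows a nonlinear reward.

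**Lemma 4.6.** *Let $g$ be convex on $[0,2^k]$ and differentiable on $(0,2^k]$, with $g'\le-\Lambda<0$. Let $\Psi$ be a function on the flows of $\mathcal N_k$ whose values lie in an interval of length $\chi$. Put $\pi_j=-g'(j)/(2j-1)$. Then $\pi_1>\dots>\pi_{2^k}>0$, and every minimizer $f$ of $\pi_j\gamma(f)+g(|f|)+\Psi(f)$ satisfies*
$$|f_0-(j\bmod2)|\le2^{k+1}\chi/\Lambda .$$

*Proof.* The function $-g'$ is positive and non-increasing, which gives the first assertion.

Let $D(f)$ be the excess of $\gamma(f)-(2j-1)|f|$ over its minimum. Comparing the minimizer $f$ with $f^j$, and using $g(|f|)\ge g(j)+g'(j)(|f|-j)$, we get $\pi_jD(f)\le\chi$. Hence $D(f)\le2^{k+1}\chi/\Lambda$.

The flow polytope has integer vertices, so $D\ge1$ at every vertex other than $f^j$. When $f$ is written as a convex combination of vertices, the other vertices therefore have total weight at most $D(f)$. The result follows, since the innermost arc has capacity one. ∎

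A *unit equation* states that a sum of variables equals one, with repetitions allowed. The next lemma uses the ring gadget of Garey & Johnson (1979). Much more general universality results of this kind are due to De Loera & Onn (2006) and Průša & Werner (2019). Here we need to know the value of every entry, since each contributes to the entropy.

**Lemma 4.7.** *Consider a system of unit equations in non-negative variables. Let $n$ be the number of equations plus the number of occurrences of variables. There is an $n\times n\times n$ pattern whose feasible arrays correspond bijectively to the solutions of the system. Each occurrence of a variable $a$ gives three entries, equal to $a$, $1-a$ and $a$, and there are no other entries.*

*Proof.* In each direction, use one index for each occurrence and one for each equation. For an occurrence $o$, let $\bar o$ be its equation. Let $o^+$ be the next occurrence of the same variable, in a fixed cyclic order. The pattern consists of the positions
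$$(o,o,\bar o),\qquad(o^+,o,o),\qquad(\bar o,\bar o,o).$$
Call the corresponding entries $T_o,T'_o,T''_o$. The slices indexed by occurrences give
$$T_o+T'_o=T''_o+T'_o=T_{o^+}+T'_o=1 .$$
So $T_o=T''_o=1-T'_o$, and this value depends only on the variable. The slices indexed by equations give the original system. ∎

An occurrence of $a$ thus contributes
$$\phi(a)=2a\log a+(1-a)\log(1-a)$$
to (2.1). We may also use an equality between two sums of variables, provided their common value is at most one. We introduce a *complement* $w$, and require each of the two sums plus $w$ to equal one.

*Proof of Theorem 4.2.* Let $L\ge2k+3$ be an integer to be chosen, and put $\delta=2^{-L}$. We build a system in four groups.

*Constants.* The equations $t_1+t_1=1$ and $t_i=t_{i+1}+t_{i+1}$ give $t_i=2^{-i}$ for $1\le i\le L$.

*Flows.* For each arc of $\mathcal N_k$, take variables standing for $\delta f_e$ and $\delta(q_e-f_e)$. Require their sum to equal $\delta q_e$, which is one of the constants. Impose flow conservation at the nodes other than $u_k$ and $v_k$. Define $y_0=\delta|f|$ as the sum of the two variables of the arcs leaving $u_k$.

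*Cost.* Let $d_i$ denote the sum of the variables $\delta f_e$ over the two costly arcs of level $i$. For $i=k,\dots,1$, introduce variables
$$G_i=d_i+G_{i+1},\qquad H_i=G_i+H_{i+1}+H_{i+1},$$
omitting the terms of index $k+1$. Then $H_1=\sum_i(2^i-1)d_i=\delta\gamma(f)$.

*Doublings.* With $\ell=L-k-2$, introduce $y_i=y_{i-1}+y_{i-1}$ for $1\le i\le\ell$. Thus $y_\ell=2^{-k-2}|f|\le1/4$.

The variables of the second and third groups are at most $4^k\delta$, and so are the common values of their equalities. In all four groups, these common values are at most $1/2$. The complements therefore impose no further constraint, and the solutions correspond bijectively to the flows of $\mathcal N_k$.

Lemma 4.7 gives a pattern with $n=O(L)$. A flow strictly between its bounds puts every variable in $(0,1)$, so the pattern has total support. Let $A$ be equal to $1/2$ at one position carrying $H_1$, to $1$ on the rest of the pattern, and to $0$ elsewhere. Up to a constant, the objective (2.1) is
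$$(p\,\delta\log2)\,\gamma(f)+g(|f|)+\Psi(f).$$
Here $g$ collects the contributions of $y_1,\dots,y_\ell$ and of their complements. The function $\Psi$ collects those of the second and third groups and of their complements.

The function $g$ is a sum of terms $\alpha_iy_i\log y_i+\beta_i(1-y_i)\log(1-y_i)$, with $\alpha_i,\beta_i\ge2$ and $y_i=2^i\delta|f|$. It is convex. For $0<y\le1/4$, the derivative of $y\log y$ is negative and that of $(1-y)\log(1-y)$ is at most $-1/2$. Keeping only the term $i=\ell$, we obtain
$$g'\le-2^{-k-2}.$$

The function $\Psi$ is a sum of $O(k)$ terms $\phi(a)$ or $\phi(1-a)$, with $0\le a\le4^k\delta$. Each term lies in $[-3\sqrt a,0]$. So the values of $\Psi$ lie in an interval of length $\chi=O(k2^k2^{-L/2})$.

The error in Lemma 4.6 is therefore $O(k8^k2^{-L/2})$. It is at most $\varepsilon$ for some $L=O(k+R)$. Lemma 4.3 then applies to an entry carrying $\delta f_0$, with $p_j=\pi_j/(\delta\log2)$. ∎

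For fixed $R$, this linear program has bit size polynomial in $n$, and its entropic path requires $2^{\Omega(n)}$ steps. Its central path can be followed in polynomial time.

**Remark 4.8.** Lemma 4.6 applies to other regularizations too. Replace $x\log x$ by $x^2$ in the transport problem of Section 4.2. We may take $g(\zeta)=(U-\zeta)^2$, $\Lambda=U$ and $\chi=O(k4^k)$, so that $U=2^{O(k)}$ suffices to make $f_0$ alternate. The piecewise affine path of quadratically regularized transport can thus have $2^k-1$ pieces with integer costs and margins of $O(k)$ bits.

## 5. Conclusion

We studied the complexity of the curve formed by the diagonal scalings of Hadamard powers. For the assignment problem, its number of steps and its total curvature are polynomial in the dimension, uniformly in the entries. A Newton iteration with deletion of small entries solves the problem in a strongly polynomial number of iterations. We did not optimize the exponents, and this worst-case bound does not compete with combinatorial algorithms.

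For optimal transport, the complexity of the path is at most linear in the logarithm of the total mass. This dependence is attained, up to polynomial factors in the dimension, by instances on which the complexity is exponential. With three indices, the number of steps is exponential in the dimension even for data of polynomial size. In both cases the central path is exponentially easier to follow, despite its slower asymptotic convergence.

The lower bounds concern methods which stay near the path in relative terms. They do not apply to methods which leave it, nor to solutions of low additive accuracy, since the oscillating entry carries a very small part of the mass.
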